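# Which Non-Expected Utility Criteria Can Be Optimized in Decision Trees? A Dichotomy for Regular Criteria at Fixed Horizon or Finite Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify decision criteria by the complexity of finding the best deterministic plan in a decision tree, to a prescribed number of bits. We consider all *regular* criteria: those that are continuous, strictly monotone and semialgebraic, and that have continuous, strictly increasing local utility functions. Under the Exponential Time Hypothesis, such a criterion can be optimized in polynomial time on trees of a fixed horizon h ≥ 2 if and only if it satisfies two behavioral conditions. First, randomizing is never strictly desirable. Second, for some r, every lottery is a mixture of equally good lotteries with at most r+2 outcomes each. Under the Strong Exponential Time Hypothesis, the least such r determines the exponent of the running time at horizon two, up to a constant factor. For regular criteria of finite degree in the probabilities, the dichotomy holds with no bound on the horizon. For the other regular criteria satisfying both conditions, we obtain quasi-polynomial time on unrestricted trees.

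## 1 INTRODUCTION

A resolute Decision Maker (DM) facing a decision tree selects the plan whose lottery she likes best at the root, and then carries it out (McClennen, 1990). If she maximizes Expected Utility (EU), rolling back the tree finds this plan. Other criteria have been examined one at a time, and most were found to be NP-hard. Gilbert and Spanjaard (2017) discovered an exception: Weighted Expected Utility (WEU) is compatible with Allais' paradox, yet it can be optimized in polynomial time. This raises the question of which departures from EU remain tractable. Two examples point to the answer.

**Example 1 (WEU).** The WEU value of a lottery p is a ratio u(p)/w(p) of two expectations. A mixture of two lotteries is therefore never better than both. Moreover, the lotteries of value c are the solutions of one linear equation, u(p) − c·w(p) = 0. Hence each of them is a mixture of lotteries of value c with at most two outcomes.

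**Example 2 (three attitudes to dispersion).** Let x, x′ be independent draws from a lottery on [0,1], and set

$$V_1=\mathbb E x-\tfrac18\mathbb E(x-x')^2,\qquad V_2=\mathbb E x+\tfrac18\mathbb E(x-x')^2,\qquad V_3=\mathbb E x-\tfrac18\mathbb E|x-x'|.$$

All three criteria are quadratic in the probabilities and respect stochastic dominance. We will see that V₁ can be optimized in polynomial time. Criterion V₂ sometimes strictly prefers to randomize, and it is NP-hard. Criterion V₃ never prefers to randomize, but its lotteries cannot be split into equally good lotteries with boundedly many outcomes. It has no polynomial algorithm unless the Exponential Time Hypothesis (ETH) fails.

We show that, at fixed horizon, these are the only two obstacles for regular criteria. Regularity, defined in Section 3, imposes no functional form. Call a criterion *mixture-averse* if a mixture of two lotteries is never better than both. Its *index* is the least r ≥ 0 such that every lottery is a mixture of equally good lotteries with at most r+2 outcomes. It has *finite degree* if its indifference sets satisfy polynomial equations of bounded degree in the probabilities. Table 1 states the results.

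| Regular criterion | Fixed horizon h ≥ 2 | All trees |
|---|---|---|
| not mixture-averse | NP-hard | NP-hard |
| mixture-averse, infinite index | not polynomial (ETH) | not polynomial (ETH) |
| mixture-averse, finite index, finite degree | polynomial | polynomial |
| mixture-averse, finite index, infinite degree | polynomial | quasi-polynomial |

*Table 1: Summary of the results. The precision is given in binary, and the number of distinct outcomes is unrestricted.*

WEU lies at the bottom of this hierarchy, with index 0. The last cell of the table is the one that we do not settle: we do not know whether it can be made polynomial.

## 2 RELATED WORKS

**Complexity of particular criteria.** Jeantet and Spanjaard (2008) proved NP-hardness for the Rank-Dependent Utility (RDU) model, and Fargier, Jeantet and Spanjaard (2011) for multiple priors. Fargier, Ben Amor and Guezguez (2011) examined a list of possibilistic criteria. Gilbert and Spanjaard (2017) treated WEU and its intransitive extension, skew-symmetric bilinear utility. Their WEU algorithm accepts arbitrary tabulated utilities, whereas we fix one regular criterion. Mannor and Tsitsiklis (2011) proved hardness for mean-variance problems in Markov decision processes. Their use of zero variance to enforce consistency reappears in Section 5.2. Mirzanejad, Bourdache and Mouaddib (2026) give an anytime method for rank-dependent objectives.

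**General criteria.** Hammond (1988) derives EU from consequentialist behavior in trees, and Šmíd (2026) studies when a general criterion admits dynamic programming equations. These works concern the validity of a particular method, while our lower bounds concern all algorithms. Camara (2022) uses tractability as an axiom of choice, for EU maximizers with high-dimensional outcomes. Local utilities are due to Machina (1982). For the representation of mixture-averse preferences by families of expected utilities, see Sarver (2018).

**Parametric optimization.** It is classical to maximize a quasiconvex function of a few linear forms by listing the solutions of a parametric linear problem (Onn and Rothblum, 2004; Eppstein, 2015). Here no such list of linear forms is given, and in general none exists. We extract a finite-dimensional nonlinear parameter from the preferences themselves.

## 3 REGULAR CRITERIA

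### 3.1 Definitions

The set of outcomes is X = [0,1]. A lottery is a finitely supported distribution on X, and [x] is the sure outcome x. For finite Y ⊂ X, let 𝓛(Y) be the simplex of lotteries on Y. For u: X → ℝ, put u(p) = Σₓ p(x)u(x).

Lotteries with at most k outcomes are described by their outcomes and probabilities, which range over a compact set K_k ⊂ ℝ^{2k}. A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients.

**Definition 1.** A criterion V assigns a real number to each lottery. It is *regular* if every lottery p has a *local utility* u_p: X → ℝ such that:

- **(R1)** For every k, V(p) and u_p(x) are continuous and semialgebraic on K_k and K_k × X respectively.
- **(R2)** V is strictly increasing for first-order stochastic dominance. Each u_p is strictly increasing, with u_p(p) = 0 and u_p(1) − u_p(0) = 1.
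- **(R3)** If u_p(q) ≠ 0, then V((1−t)p + tq) − V(p) has the sign of u_p(q) for all sufficiently small t > 0.

Condition (R3) is an ordinal form of differentiability in the probabilities. Condition (R1) allows rational powers and piecewise definitions, and requires no uniformity in k. Note that |u_p| ≤ 1. We rescale V so that V([0]) = 0 and V([1]) = 1.

**Definition 2.**

- V is *mixture-averse* (quasiconvex) if V((1−t)p + tq) ≤ max{V(p), V(q)} for all p, q and t ∈ [0,1].
- The *index* of V is the least integer r ≥ 0 such that every p is a mixture of lotteries of value V(p) with at most r+2 outcomes each. It is infinite if there is no such r.
- V has *degree at most k* if, for every finite Y with |Y| ≥ 2 and every c, the set {p ∈ 𝓛(Y) : V(p) = c} lies in the zero set of a real polynomial of degree at most k that does not vanish identically on 𝓛(Y).

We use four published facts.

**(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic. If nonempty, it contains a point with algebraic coordinates. If it depends on parameters, a point of it can be chosen as a semialgebraic function of the parameters. Semialgebraic maps, also with real coefficients, do not increase dimension. On an open subset of ℝ^m, they are C³ outside a closed semialgebraic subset of dimension less than m (Bochnak, Coste and Roy, 1998; van den Dries, 1998).

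**(S2)** Let f, g be continuous semialgebraic functions on a compact set, with g = 0 wherever f = 0. Then |g|^b ≤ C|f| for some constants b and C. In particular, such functions are Hölder continuous (Łojasiewicz's inequality; Bochnak, Coste and Roy, 1998, Section 2.6).

**(S3)** Given N rational polynomials of degree at most D in s variables, with N, D ≥ 2 and coefficients of at most τ bits, there are (ND)^{O(s)} realizable sign vectors. They can be listed in time (ND)^{O(s)}τ^{O(1)} (Basu, Pollack and Roy, 2006).

**(S4)** A fixed semialgebraic function with values in [−1,1] can be evaluated within η, from exact real arguments in its domain, by O(log log(3 + 1/η)) arithmetic operations and comparisons. This is Renegar's (1992) theorem on approximating solutions of real formulae, applied to a fixed formula with a unique solution.

### 3.2 Local utilities of a mixture-averse criterion

In this subsection V is regular and mixture-averse. For a given Y with |Y| ≥ 2, let ν(p) be the unit gradient of the linear function q ↦ u_p(q) on the affine hull of 𝓛(Y).

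**Lemma 1.**

(a) If u_q(p) ≥ 0 then V(p) ≥ V(q). If u_q(p) > 0 then V(p) > V(q).

(b) Let p = Σ λ_j q_j, with all λ_j > 0 and all V(q_j) ≤ V(p). Then V(q_j) = V(p) and u_{q_j}(p) = 0 for all j.

(c) If an interior point z of 𝓛(Y) maximizes a nonconstant linear function ℓ on {p ∈ 𝓛(Y) : V(p) ≤ V(z)}, then ℓ has unit gradient ν(z).

*Proof.* (a) If u_q(p) > 0, then for small t we have V(q) < V((1−t)q + tp) ≤ max{V(q), V(p)}, so V(p) > V(q). Suppose u_q(p) = 0. If q ≠ [1], then u_q(1) > 0, so we can apply the strict case to (1−t)p + t[1] and let t → 0. If q = [1], then p = [1].

(b) By (a), u_p(q_j) ≤ 0 for all j. The weighted average of these numbers is u_p(p) = 0, so they all vanish. Thus u_p vanishes on the segment from q_j to p. On this segment V ≥ V(p) by (a), and V ≤ V(p) by mixture aversion. Since V is constant there, (R3) gives u_{q_j}(p) = 0.

(c) By (R3), every direction in which u_z strictly decreases leads from z into the given set. Hence ℓ does not increase in any such direction, which forces the two gradients to be positively proportional. ∎

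Now suppose that V has finite index r, and call a lottery *small* if it has at most r+2 outcomes. The next lemma reduces the comparison of V(p) with a threshold to the signs of expected utilities. For WEU it is the sign test on u − c·w used by Gilbert and Spanjaard.

**Lemma 2.** Let 0 < c < 1. Then V(p) ≥ c if and only if u_q(p) ≥ 0 for some small q of value c supported in supp(p) ∪ {0}.

*Proof.* Sufficiency is Lemma 1(a). Conversely, if V(p) ≥ c, then p′ = (1−t)p + t[0] has value c for some t ∈ [0,1). Decompose p′ into small lotteries of value c, and let q be one of them. Lemma 1(b) gives u_q(p′) = 0. Since u_q(0) ≤ 0, we get u_q(p) ≥ 0. ∎

The test tolerates errors, uniformly in the number of outcomes of p.

**Lemma 3.** There is an integer b with the following property. If 0 < ε ≤ 1/2, q is small, V(q) ≤ 1 − ε and u_q(p) ≥ −ε^{2b}, then V(p) ≥ V(q) − ε.

*Proof.* The number u_q(1) vanishes only if q = [1]. By (S2) we can therefore choose b such that, for every small q and every ε ∈ (0,1/2], with t = ε^b,

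$$V(q)\le1-\varepsilon\ \Rightarrow\ u_q(1)\ge\varepsilon^b,\qquad\text{and}\qquad V((1-t)q+t[1])\le V(q)+\varepsilon .$$

Put p′ = (1−t)p + t[1]. Then u_q(p′) ≥ −ε^{2b} + tε^b = 0, so V(p′) ≥ V(q). On the other hand, p is a mixture of small lotteries q_j of value V(p), and p′ is the same mixture of the lotteries (1−t)q_j + t[1]. Mixture aversion gives V(p′) ≤ V(p) + ε. ∎

## 4 DECISION TREES

A decision tree has decision nodes, chance nodes with rational probabilities, and leaves with rational outcomes in X. A deterministic strategy δ selects one successor at each decision node that it can reach, and induces a lottery p_δ. The *horizon* h is the largest number of decision nodes on a path from the root to a leaf. For a fixed criterion V, we study the following problem.

> **(D_V)** Given a tree and a rational ε > 0, find δ such that V(p_δ) ≥ max_{δ′} V(p_{δ′}) − ε.

Let n be the number of nodes, and let B ≥ 2 bound the bit length of each number in the instance, including ε. Polynomial time means (nB)^{O(1)}, so the dependence on the precision must be polynomial in log(1/ε).

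The tolerance is needed because values may be irrational. If the values of strategies are rationals of polynomial length, as in Example 2, a tolerance of polynomial length forces exact optimality. All our lower bounds apply a fortiori to exact optimization.

ETH states that, for some σ > 0, 3-SAT on v variables cannot be solved in time O(2^{σv}). Its strong form, SETH, states that for every σ < 1 there is a k such that k-SAT cannot be solved in time O(2^{σv}) (Impagliazzo and Paturi, 2001).

**Theorem 1.** *Assume ETH, and let V be regular. The following are equivalent:*

1. *(D_V) is solvable in polynomial time on trees of horizon at most 2;*
2. *for every fixed h, (D_V) is solvable in polynomial time on trees of horizon at most h;*
3. *V is mixture-averse and has finite index.*

*If V has finite degree, they are also equivalent to:*

4. *(D_V) is solvable in polynomial time on all trees.*

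The implications 4 ⇒ 2 ⇒ 1 are trivial. Section 5 proves 1 ⇒ 3. Section 6 proves 3 ⇒ 2 and, for finite degree, 3 ⇒ 4, without any complexity assumption.

## 5 INTRACTABLE CRITERIA

Both reductions end every branch with a lottery on a fixed finite set Y. The outcomes in Y are algebraic numbers, and the probabilities are rational combinations of fixed algebraic numbers. These data can be rounded. Replacing each outcome in Y and each final probability by a rational within ξ moves the description of every p_δ in K_{|Y|} by O(ξ). By (S2), O(log(1/ε)) bits suffice to change every value by at most ε.

### 5.1 Preference for randomization

**Theorem 2.** *If V is regular and not mixture-averse, then (D_V) is NP-hard, even at horizon 1.*

*Proof.* We first find a segment on which V has a strict interior maximum, and then give the reduction.

*Part 1.* There are p, q, a mixture p′ of them, and a number c with V(p′) > c > max{V(p), V(q)}. Consider the triangle with vertices p, q and [0]. By monotonicity, V < c on the two sides that meet at [0]. In particular p′ is on neither side, so the triangle is nondegenerate.

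Let U be the compact set of points of the triangle where V ≥ c. It avoids those two sides. By continuity at p′, it contains a point off the base pq.

In the plane of the triangle, take a point ω on a perpendicular to the base, on the side opposite to [0]. Let z be a point of U farthest from ω. If ω is far enough away, z is not on the base, so it is interior to the triangle. The tangent at z to the circle centered at ω meets U only at z. Hence there is a direction d such that z ± d are lotteries and

$$V(z+td)<V(z)\qquad(0<|t|\le1).$$

By (S1), we may take z, d and the outcomes involved to be algebraic. By (S2), there are a rational κ > 0 and an integer b such that V(z) − V(z+td) ≥ κ|t|^b for |t| ≤ 1.

*Part 2.* We reduce from PARTITION: given positive integers w₁, …, w_m with sum W, are there signs such that Σ ±w_i = 0?

The root is a chance node that draws i uniformly. The DM then chooses between the lotteries z + (w_i/W)d and z − (w_i/W)d. A strategy is a choice of signs, and yields z + td with t = Σ ±w_i/(mW).

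Put ε = κ(mW)^{−b}/4 and round. A balanced choice of signs has value at least V(z) − ε, and any other has value at most V(z) − 3ε. So an ε-optimal strategy is balanced whenever a balanced one exists. ∎

### 5.2 Large index

Say that V *has curvature r* if there are a finite Y and an interior point z of 𝓛(Y) such that:

- the restriction of V to 𝓛(Y) is C³ near z;
- its differential dV(z) is nonzero;
- its Hessian at z is positive definite on some r-dimensional subspace of ker dV(z).

**Lemma 4.** A regular mixture-averse criterion of index at least r ≥ 1 (possibly infinite) has curvature r.

*Proof.* Some lottery p is not a mixture of lotteries of value c = V(p) with at most r+1 outcomes. Write p as a mixture of extreme points of the compact convex set {p′ ∈ 𝓛(supp p) : V(p′) ≤ c}. By Lemma 1(b), these extreme points have value c. So one of them, q, has a support Y of size m+2 with m ≥ r.

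Work in 𝓛(Y), with boundary ∂, and put L_c = {V ≤ c}. The point q is an extreme point of L_c and is not in ∂. It therefore lies outside the convex hull of the nonempty compact set L_c ∩ ∂. Hence some linear function ℓ satisfies

$$\ell(q)>\max_{L_c\cap\partial}\ell .$$

By compactness, the inequality persists if c is replaced by any slightly larger c′, and ℓ by any nearby ℓ′. A maximizer z of ℓ′ on L_{c′} is then interior to the simplex. It has value c′, because ℓ′ is nonconstant. By Lemma 1(c), ν(z) is the unit gradient of ℓ′.

Consider the semialgebraic map Γ(z) = (V(z), ν(z)) from the interior of 𝓛(Y) to ℝ × S^m. Both manifolds have dimension m+1, and we have just shown that the image of Γ contains an open set. By (S1), Γ is C³ outside a closed set whose image has dimension at most m. By Sard's theorem, dΓ is invertible at some point z outside that set.

At this point dV(z) ≠ 0, and dν is injective on ker dV(z). Near z, (R3) gives ν = ∇V/|∇V|. So the Hessian of V is nondegenerate on the m-dimensional space ker dV(z). It is also positive semidefinite there, since Lemma 1(a) gives V ≥ V(z) on the hyperplane u_z = 0. ∎

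**Theorem 3.** *Let V be regular with curvature r ≥ 1. If (D_V) is solvable at horizon 2 in time n^β B^{O(1)}, with β ≥ 1, then for every k, k-SAT on v variables is solvable in time 2^{βv/r}v^{O(1)}. Consequently β ≥ r under SETH. Under ETH, a regular mixture-averse criterion of infinite index has no polynomial algorithm at horizon 2.*

*Proof.* Take Y and z as in the definition of curvature. Choose a direction e₀ with dV(z)e₀ = 1. Choose e₁, …, e_r in ker dV(z), orthonormal for one half of the Hessian. For s ∈ ℝ^r and t ∈ ℝ, put

$$P(s,t)=z+te_0+\sum_{i=1}^r s_ie_i .$$

By Taylor's theorem there is an integer C such that, whenever |s| ≤ τ, |t| ≤ τ² and τ ≤ 1/C, the point P(s,t) is a lottery and

$$\bigl|V(P(s,t))-V(z)-t-|s|^2\bigr|\le C\tau^3. \tag{1}$$

This is a first-order property of Y, z, e₀, …, e_r. By (S1), we may take these data to be algebraic.

Consider a k-CNF formula with m clauses. As in Pătraşcu and Williams (2010), split its variables into r blocks of ⌈v/r⌉ variables, adding dummy variables if necessary. Number the assignments of each block from 1 to N = 2^{⌈v/r⌉}, so that a complete assignment is a vector in {1, …, N}^r. Put γ = 1/(10Cr³N³m²). The tree has four levels.

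1. Chance draws a clause j uniformly.
2. The DM chooses a literal of clause j.
3. Chance draws a block i uniformly.
4. The DM chooses an assignment a of block i. If the variable of the chosen literal belongs to this block, only assignments making the literal true are offered. She receives the lottery z + rγa·e_i − rγ²a²·e₀.

A strategy specifies, for each clause j, a complete assignment α_j that satisfies this clause. Every such family arises from some strategy. The induced lottery is P(s,t) with

$$s=\frac{\gamma}{m}\sum_j\alpha_j,\qquad t=-\frac{\gamma^2}{m}\sum_j|\alpha_j|^2,\qquad\text{so that}\qquad t+|s|^2=-\frac{\gamma^2}{m^2}\sum_{j<j'}|\alpha_j-\alpha_{j'}|^2 .$$

Put ε = γ²/(10m²). The last expression is 0 if all α_j coincide, and at most −10ε otherwise. All the points P(s,t) involved satisfy the conditions of (1) with τ = rNγ, and Cτ³ = ε.

After rounding, a strategy whose assignments coincide thus has value at least V(z) − 2ε. Every other strategy has value at most V(z) − 8ε. An ε-optimal strategy therefore yields a satisfying assignment whenever there is one.

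For fixed V, r and k, we have n = O(m·2^{v/r}), B = O(v + log m) and m = v^{O(1)}. This gives the stated time bound. If V is mixture-averse of infinite index, Lemma 4 lets us take r arbitrarily large, so any polynomial algorithm would contradict ETH. ∎

Since ETH implies P ≠ NP, Theorems 2 and 3 prove the implication 1 ⇒ 3 of Theorem 1.

## 6 OPTIMIZING CRITERIA OF FINITE INDEX

In this section V is regular and mixture-averse, with finite index r. We reduce (D_V) to a sequence of level tests, and perform each test by a parametric rolling back procedure.

### 6.1 Level tests

Assume that ε ≤ 1/2 is a power of 1/2, and put η = ε^{2b}/2, with b as in Lemma 3. Let Y consist of 0 and the outcomes of the tree, padded with other rationals if necessary so that |Y| ≥ r+2.

Fix a level c ∈ {ε, 2ε, …, 1−ε}. Take a family of small lotteries q of value c that includes all those supported in Y. For each q in the family, take a function ũ_q within η of u_q on Y. The *level test* is:

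> Find a strategy δ such that ũ_q(p_δ) ≥ −η for some q in the family, or report that there is none.

By Lemma 2, the test succeeds if some strategy has value at least c. By Lemma 3, any strategy that it returns has value at least c − ε.

Count level 0 as a success, with an arbitrary strategy, and level 1 as a failure. Bisection uses log₂(1/ε) tests to find a success at some level c and a failure at c + ε. The strategy returned at level c is then 2ε-optimal. Starting from half the required tolerance solves (D_V), so it only remains to implement the test.

### 6.2 Parametric rolling back

Suppose that the utility of each outcome is a rational polynomial of degree at most D ≥ 1 in a parameter θ ∈ ℝ^s, with s ≥ 1. A *covering list* is a set of strategies that contains an EU-optimal strategy for every θ.

**Lemma 5.** Up to a factor polynomial in the bit length, a covering list can be computed in time:

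(a) (nD)^{O(sh)}, at horizon h ≥ 1;

(b) (nD)^{O(s log n)}, on all trees;

(c) n^{O(s)}, on all trees, if D = 1.

Part (a) is a standard count of sign vectors, as in Goldberg and Jerrum (1995), and (b) uses the balancing method of Brent (1974). Eppstein (2015) proves (c) for one parameter and leaves higher dimensions open, so we include a proof. Its reduction from 2s subdivisions to s is in the spirit of Weibel (2012).

*Proof.* Multiply the utility of each leaf by the product of the chance probabilities above it. Rolling back then evaluates a formula whose gates are sums (chance nodes) and maxima (decision nodes). Expanding the formula gives a maximum of *terms*, one for each strategy.

(a) Process the max gates in h layers, from the leaves up. Maintain a partition of ℝ^s by polynomial sign conditions such that, on each region, every processed gate has a fixed maximizing input. On such a region, all inputs of the next layer are fixed polynomials of degree at most D. Split the region according to the signs of the differences between inputs of the same gate.

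A region is always described by at most n² polynomials. By (S3), each layer multiplies the number of regions by (nD)^{O(s)}, at the same cost per region. Output one strategy for each final region.

(b) Make all gates binary. A formula f with l ≥ 2 leaves has a subformula g with more than l/3 and at most 2l/3 leaves. We can write f = max(g + f₁, f₂), where:

- f₁ is the sum of the side inputs of the sum gates above g;
- f₂ is obtained from f by deleting the branch leading to g at the lowest max gate above g.

Either part may be absent, and each has fewer than 2l/3 leaves. The rewriting preserves the set of terms. Applied recursively, it gives a binary formula of depth O(log n) and polynomial size. Apply (a) to this formula.

(c) A formula with affine leaves is convex and piecewise affine. Its *pieces* are the affine functions with which it agrees on a nonempty open set. It is the maximum of its pieces, and it equals each piece on a closed convex polyhedron, the *cell* of that piece.

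For several formulas, call a tuple of pieces *realized* if the interiors of their cells have a common point. Let R(H) be the largest number of realized tuples for s binary formulas of depth at most H. Clearly R(0) = 1. We claim that R(H) ≤ 8^s R(H−1).

Let g₁, …, g_{2s} be the inputs of the s top gates, treating a lone leaf f as max(f,f). Replace each g_i(θ) by g_i(θ − v_i), where the v_i are small generic vectors. All realized tuples survive.

For a realized tuple, let z be the point nearest to the origin in the intersection of its 2s cells. By the optimality conditions and Carathéodory's theorem, −z is a nonnegative combination of at most s outer normals of active constraints. Hence z is already the nearest point in the intersection of s of the cells, with index set J say.

There are at most $\binom{2s}{s}R(H-1)$ choices for J and these s cells. For each choice, z depends only on the v_i with i ∈ J. By genericity, z lies on no cell boundary of the other formulas, so it determines their pieces. Finally, each realized tuple of the g_i yields at most 2^s tuples at the top gates. This proves the claim.

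By the balancing in (b), every formula with at most n leaves has n^{O(s)} pieces. Compute the pieces of the original binary formula from the leaves up, storing a substrategy with each. At a gate, form the union or the pairwise sums of the two lists and remove duplicates. Then use linear programming to keep only the functions that strictly exceed all the others somewhere. ∎

### 6.3 General criteria

**Theorem 4.** *Let V be regular and mixture-averse, with finite index r. On trees of horizon h ≥ 1, (D_V) is solvable in time n^{O(1+rh)}B^{C(1+rh)}. The constant in the exponent of n is absolute, while C and the leading factor depend on V. On arbitrary trees, the same bound holds with h replaced by O(log n).*

*Proof.* We implement the level test. Enumerate the subsets S = {y₀ < … < y_{r+1}} of Y. By strict monotonicity, a lottery q ∈ 𝓛(S) of value c is determined by θ = (q(y₁), …, q(y_r)). Thus u_q(x) is a fixed semialgebraic function of (S, c, θ, x), with values in [−1,1]. Let ũ_q(x) be the output of the algorithm of (S4) for this function, with accuracy η.

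This algorithm performs O(log B) operations and comparisons. Unfold all its branches symbolically. There are B^{O(1)} branches. Every intermediate result is a quotient of polynomials in a fixed number of inputs, with degree and bit length B^{O(1)}. These exponents depend on V.

Substitute the rational values of S, c and η, and each x ∈ Y in turn. This leaves nB^{O(1)} polynomials in θ whose signs determine all the branches taken. Using (S3), split the set of admissible θ according to these signs.

On one region, ũ_q(x) = F_x(θ)/G_x(θ) for fixed polynomials F_x and G_x, and no G_x vanishes there. Put Q = Π_{x∈Y} G_x², which is positive on the region. The functions Q·F_x/G_x are polynomials of degree nB^{O(1)} in r variables. Compute a covering list for these utilities by Lemma 5(a) or (b). If r = 0 there is no parameter, and a single rolling back suffices.

For each listed δ, use (S3) to decide whether the region contains a point θ with

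$$Q(\theta)\Bigl(\eta+\sum_{x\in Y}p_\delta(x)\frac{F_x(\theta)}{G_x(\theta)}\Bigr)\ge0 .$$

If any strategy satisfies this inequality at θ, so does an EU-optimal one. Running over all S, all regions and all listed strategies therefore performs the level test, within the stated time. ∎

At horizon 2 the exponent of n is thus O(r+1), and by Lemma 4 and Theorem 3 it is at least r under SETH.

### 6.4 Criteria of finite degree

The local utilities at a given level may span an infinite-dimensional space, even if the index is finite. This cannot happen when the degree is also finite.

**Lemma 6.** Let V be regular and mixture-averse, with finite index r and degree at most k. For each c ∈ (0,1), the functions u_q with V(q) = c span a space of dimension at most

$$d=1+k\binom{k+r}{r+1}.$$

*Proof.* Finitely many linearly independent functions remain independent on a suitable finite set. It therefore suffices to fix a finite Y containing 0 and 1, put Σ = {q ∈ 𝓛(Y) : V(q) = c}, and show that ν(Σ) spans at most d − 1 dimensions. The constant functions account for the remaining dimension. Identify the affine hull of 𝓛(Y) with ℝ^m. We may assume m ≥ 2.

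*Part 1: the normals form a set of dimension at most r.* Let Σ° be the part of Σ interior to the simplex. It is dense in Σ. Indeed, mixing q ∈ Σ slightly with [0] and with [1] gives values on both sides of c. We can move these two lotteries slightly into the interior and apply the intermediate value theorem. Moreover V is continuous and strictly increasing in the direction [1] − [0], so Σ° is locally the graph of a continuous function of m − 1 variables.

Let p ∈ Σ°. By Lemma 1(b), there is a small q ∈ Σ with u_q(p) = 0. By Lemma 1(a), p maximizes u_q on {V ≤ c}. So ν(p) = ν(q) by Lemma 1(c). The small lotteries of Σ lie in faces of dimension at most r+1, and strict monotonicity shows that they form a set of dimension at most r. Hence dim ν(Σ°) ≤ r.

*Part 2: the span of the normals.* Let Φ₁, …, Φ_l, with l ≤ k, be the distinct real irreducible factors of a nonzero polynomial of degree at most k vanishing on Σ. The common zeros of two coprime polynomials form a set of dimension at most m − 2. So on a dense open subset of Σ°, exactly one factor Φ_i vanishes and ∇Φ_i ≠ 0. Let Σ_i be the part corresponding to Φ_i.

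By invariance of domain, Σ coincides with the smooth hypersurface Φ_i = 0 near each p ∈ Σ_i. Since Σ lies in the half-space u_p ≤ 0, the vector ν(p) is parallel to ∇Φ_i(p).

Suppose Σ_i is nonempty. Choose p₀ ∈ Σ_i where the differential of ν on Σ_i has maximal rank ρ. By Part 1, ρ ≤ r. Let A be the affine space through p₀ spanned by ν(p₀) and by a complement of ker dν in the tangent space. It has dimension ρ + 1. By the constant rank theorem, every value taken by ν on Σ_i near p₀ is also taken on Σ_i ∩ A.

On A, the map ∇Φ_i is a polynomial of degree at most k − 1 in at most r + 1 variables. Counting monomials, its values span a space W_i of dimension at most $\binom{k+r}{r+1}$.

For any w orthogonal to W_i, the polynomial ⟨w, ∇Φ_i⟩ now vanishes on an (m−1)-dimensional part of the zero set of Φ_i. It is therefore divisible by Φ_i. As its degree is smaller, it is zero. Thus ν(Σ_i) ⊂ W_i. By density and continuity, ν(Σ) ⊂ W₁ + … + W_l. ∎

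**Theorem 5.** *If V is regular and mixture-averse, with finite index and finite degree, then (D_V) is solvable in polynomial time on all trees.*

*Proof.* Fix c, and take a basis f₁, …, f_e of the space in Lemma 6. These functions are continuous, so we can choose y₁, …, y_e ∈ X maximizing |det(f_i(y_j))|. By Cramer's rule, for each x there are numbers φ_j(x) ∈ [−1,1] such that

$$u_q(x)=\sum_j\varphi_j(x)\,u_q(y_j)\qquad\text{for all small }q\text{ of value }c. \tag{2}$$

Pad with zero coefficients so that there are exactly d terms.

Property (2) is first-order. By (S1), we may choose the y_j as fixed semialgebraic functions of c, and the φ_j as fixed semialgebraic functions of (c,x). The set

$$\Theta_c=\{(u_q(y_1),\dots,u_q(y_d)) : q\text{ small},\ V(q)=c\}\subset[-1,1]^d$$

is then defined by a fixed formula with parameter c.

For each x ∈ Y, compute by bisection rationals φ̃_j(x) within η/d of φ_j(x). For θ ∈ Θ_c, the function x ↦ Σ_j φ̃_j(x)θ_j is within η of the corresponding u_q on Y, and it is linear in θ. Lemma 5(c) gives a covering list in polynomial time. For each listed strategy, (S3) decides whether its expected utility is at least −η for some θ ∈ Θ_c. This performs the level test. ∎

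The proof of Theorem 1 is now complete.

## 7 APPLICATION TO STANDARD MODELS

All criteria in this section are assumed regular. We use the following observation: if k linear equations in the probabilities define a polytope of lotteries, its vertices have at most k+1 outcomes. In particular, a function of k expectations has index at most k − 1.

**Betweenness.** Suppose that a mixture is never better than both components and never worse than both (Chew, 1983; Dekel, 1986). This covers WEU and Gul's (1991) disappointment aversion. Lemma 1(a) and its mirror image show that V(p) = V(q) if and only if u_q(p) = 0. So V has index 0 and degree 1, and (D_V) is polynomial on all trees. By Theorem 2, every other regular criterion for which a mixture is never worse than both components is NP-hard.

**Quadratic utility.** Let V(p) = Σ p(x)p(y)ψ(x,y), with ψ symmetric (Chew, Epstein and Segal, 1991). Under ETH, (D_V) is polynomial on all trees if and only if V is mixture-averse and the kernel ψ has finite rank.

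Indeed, a kernel of finite rank makes V a function of finitely many expectations, so Theorem 5 applies when V is mixture-averse. Conversely, mixture aversion is necessary by Theorem 2. It makes the Hessian positive semidefinite on ker dV at any interior noncritical point. This space has codimension 2 in ℝ^Y, so restricting to it lowers the rank of (ψ(x,y))_{x,y∈Y} by at most 4. Infinite rank therefore gives every curvature, and Theorem 3 applies.

In Example 2, V₁ = 𝔼(x − x²/4) + (𝔼x)²/4 is convex and depends on two expectations, so it is polynomial. Criterion V₂ assigns 9/16 both to [9/16] and to a fair gamble between 0 and 1. It assigns 9/16 + 1/4096 to their even mixture, so it is NP-hard.

**Rank-dependent utility.** On outcomes y₀ < … < y_m, with G_i the probability of receiving at least y_i,

$$V=u(y_0)+\sum_{i=1}^m\bigl(u(y_i)-u(y_{i-1})\bigr)\,w(G_i).$$

Let w be C¹ and not affine. Being semialgebraic, it is C³ with w″ ≠ 0 on some interval. Choosing all G_i in this interval makes the Hessian definite. If w″ < 0 there, V is not mixture-averse. If w″ > 0, V has curvature m − 1 for every m. Under ETH, EU is thus the only regular RDU criterion with a C¹ weighting function that is polynomial at horizon 2. Criterion V₃ is the case w(t) = (3t + t²)/4.

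**Optimized certainty equivalents.** Let V(p) = max_θ {θ + 𝔼f(x − θ)}, where f is C¹, increasing and strictly concave, with f(0) = 0 and f′(0) = 1 (Ben-Tal and Teboulle, 2007). This criterion is convex in p. The lotteries with a given maximizer θ and a given value are defined by two linear equations, so the index is at most 1. By Theorem 4, the problem is polynomial at every fixed horizon and quasi-polynomial in general.

**Every index occurs.** The criterion V(p) = 𝔼x + Σ_{i=2}^{r+1}(𝔼x^i)² is convex, with index at most r. On r+2 outcomes, the first r+1 moments are affine coordinates, and in these coordinates the indifference surfaces are strictly convex paraboloids. A lottery of full support is then not a mixture of other lotteries of the same value, so the index is exactly r. Under SETH, tractable criteria therefore require arbitrarily large exponents.

## 8 CONCLUSION

Under ETH, mixture aversion and finite index characterize the regular criteria that a resolute DM can optimize in polynomial time at any fixed horizon h ≥ 2. For regular criteria of finite degree, they characterize tractability on all trees. Both conditions are stated in terms of preferences alone. The tractability of WEU is the first level of an infinite hierarchy, in which the number of outcomes needed to decompose a lottery governs the cost of planning.

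One case remains open: for criteria of finite positive index and infinite degree, our bound on unrestricted trees is only quasi-polynomial. It would also be useful to classify criteria with kinks in the probabilities, such as conditional value at risk, and to treat randomized strategies for criteria that are not mixture-averse.
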